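# Asymptotically Sharp Regularization Thresholds for Unsupervised Metric Learning with Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auffenberg, Bresch, Melnyk and Steidl proposed to learn Mahalanobis distances between the $n$ samples and the $m$ features of an unlabeled dataset by alternately updating two kernel matrices, each regularized by $\tau I$. Their convergence guarantee requires $\tau$ to grow with the diameter of the data relative to the bandwidth. We ask how much regularization is needed when nothing is known about the data or the bandwidths. For all continuous radially positive definite kernels with value one at the origin, we show that the iteration is a contraction as soon as $e\tau>(m-1)\log(1+n/\tau)$. For Gaussian kernels and $n/m\to\infty$, this is optimal, including the constant. Below $(1-o(1))\frac{m-1}{e}\log\frac nm$, we construct an open set of datasets on which the iteration, started from the Euclidean distance, oscillates forever. For Gaussian kernels, $n/m\to\infty$ and $m\ge4$, we also find the sharp threshold for uniqueness of the fixed point. It is smaller by a factor that tends to two as $m$ grows. Both asymptotics are uniform in $m$.

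## 1 Introduction

Many methods for clustering samples $X_1,\dots,X_n\in\mathbb R^m$ see the data only through pairwise distances. Metric learning adapts these distances to the data, usually within a family indexed by a matrix $A\in\mathbb R^{m\times m}$. Mahalanobis distances [13] and optimal transport (OT) distances [3] are two such families. In both cases, $A$ was originally fitted to labels or similar side information.

Huizing, Cantini and Peyré [9] avoided labels by treating samples and features symmetrically. An OT cost between features yields distances between samples, these serve as the cost for comparing features, and one looks for a fixed point. A variant on trees is studied in [5].

Auffenberg, Bresch, Melnyk and Steidl [1] carried this idea over to Mahalanobis distances. In their model, $A$ determines a kernel matrix of the samples. After adding $\tau I_n$ and normalizing, this matrix defines a Mahalanobis distance between the features $X^1,\dots,X^m\in\mathbb R^n$. The regularized and normalized kernel matrix of the features is the next $A$. For Gaussian kernels of bandwidth $\sigma$, linear convergence to a unique fixed point is shown in [1, Ex. 18, Thm. 19] under the condition
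$$1+\tau>\sigma^{-2}\max\Big\{\max_{i,j}\|X_i-X_j\|_1^2,\ \max_{k,\ell}\|X^k-X^\ell\|_1^2\Big\}.\tag{1}$$
To our knowledge, [1] contains the only convergence analysis of this model. The right-hand side of (1) is unbounded for fixed $m$ and $n$, and it can be of order $\max\{m,n\}^2$ for entries of size $\sigma$. The authors of [1] report that their normalized iteration converges in situations not covered by their theory. They ask for an explanation and suggest replacing the maximum norm by another distance.

We determine how far the guarantee for the kernel model can be extended if it is to hold for all data. Put
$$N:=\frac nm,\qquad \mu_m:=\sqrt{(\lfloor m/2\rfloor-1)(\lceil m/2\rceil-1)}.$$
Our results are the following.

1. The iteration is contractive in the maximum norm whenever $e\tau>(m-1)\log(1+n/\tau)$. This holds for all data and all continuous radially positive definite kernels with value one at the origin (Theorem 2).
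2. For Gaussian kernels, large $N$ and every $\tau\le\frac{m-1}{e}(\log N-15\log\log N)$, the iteration oscillates on an open set of datasets. If $m\geq4$ and $m-1$ is replaced by $\mu_m$, there is an open set of datasets with several fixed points (Theorem 5).
3. For Gaussian kernels, $N$ large in terms of $\varepsilon>0$, and $\tau\ge\frac{\mu_m+\varepsilon m}{e}\log N$, the fixed point is unique for all data (Theorem 9).

Thus, as $N\to\infty$, no other distance can improve the leading term of our data-independent guarantee. Moreover, between roughly $\frac{m}{2e}\log N$ and $\frac me\log N$, the model always has exactly one solution, but the iteration may fail to find it.

We work with the Fourier representation of kernel matrices that underlies random features [11]. The closest technical precedent is the work of Avron et al. [2] on ridge leverage functions. It identifies $\sqrt{\log(n/\tau)}$ as the largest relevant frequency scale of a regularized Gaussian kernel matrix and obtains lower bounds from oscillating vectors on a grid. We borrow both ideas. Our estimates for Gaussian quadratic forms follow Laurent and Massart [10]. Creating two equilibria by mutual inhibition is the principle of the toggle switch [6].

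**Outline of the paper.** Section 2 recalls the model and proves the data-independent contraction estimate. Section 3 constructs datasets with oscillations and with several fixed points. Section 4 proves uniqueness beyond the range of convergence. Section 5 combines these results into formulas for the two thresholds. The classical theorems we use are stated in Appendix A.

## 2 Fixed Point Iterations with Kernel Matrices

Let $m,n\ge2$ and $[m]:=\{1,\dots,m\}$. As in [1], $\|\cdot\|_p$ denotes the entrywise $p$-norm, so $\|\cdot\|_2$ is the Frobenius norm on matrices. For symmetric $S$, we write $\|S\|_{\rm op}$ for the spectral norm and $\lambda^+(S):=\max\{\lambda_{\max}(S),0\}$. The all-one vector is $\mathbf 1$, and $z$ always denotes a standard Gaussian vector.

### 2.1 The Model

Let $X\in\mathbb R^{m\times n}$ have columns $X_i$ and rows $X^k$. For $A\succeq0$, set $M_A(x,y):=\sqrt{(x-y)^{\rm T}A(x-y)}$. Let $f,g$ be continuous radially positive definite functions with $f(0)=g(0)=1$. This includes the Gaussian, inverse multiquadric and Laplacian functions of [1, Ex. 18]. By Schoenberg's Theorem 11, there are probability measures $\nu_f,\nu_g$ on $[0,\infty)$ with
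$$f(t)=\int e^{-rt^2/2}\,d\nu_f(r),\qquad g(t)=\int e^{-rt^2/2}\,d\nu_g(r).\tag{2}$$
The kernel matrices
$$K(A):=\big(f(M_A(X_i,X_j))\big)_{i,j=1}^n,\qquad L(B):=\big(g(M_B(X^k,X^\ell))\big)_{k,\ell=1}^m$$
are positive semidefinite, with unit diagonal and entries in $[0,1]$. For $\tau_{\mathcal F},\tau_{\mathcal G}\ge0$, put
$$\mathcal F(A):=K(A)+\tau_{\mathcal F}I_n,\qquad \mathcal G(B):=L(B)+\tau_{\mathcal G}I_m.$$
Since $\|\mathcal F(A)\|_\infty=1+\tau_{\mathcal F}$ and $\|\mathcal G(B)\|_\infty=1+\tau_{\mathcal G}$, the normalized iteration of [1] takes the following form.

> **Algorithm 1.** Choose $A^0\succeq0$. For $t=0,1,\dots$, compute
> $$B^{t+1}=\mathcal F(A^t)/(1+\tau_{\mathcal F}),\qquad A^{t+1}=\mathcal G(B^{t+1})/(1+\tau_{\mathcal G}).$$

We write $A^{t+1}=\mathcal T(A^t)$. The operator $\mathcal T$ is continuous and maps all positive semidefinite matrices into the compact convex set
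$$\mathbb A:=\Big\{\frac{L+\tau_{\mathcal G}I_m}{1+\tau_{\mathcal G}}:\ L\succeq0,\ L_{k,k}=1,\ 0\le L_{k,\ell}\le1\Big\}.$$
By Brouwer's theorem it has a fixed point. Note that $I_m\in\mathbb A$ and
$$\frac{\tau_{\mathcal G}}{1+\tau_{\mathcal G}}I_m\preceq A\preceq\frac{m+\tau_{\mathcal G}}{1+\tau_{\mathcal G}}I_m\qquad\text{for all }A\in\mathbb A.\tag{3}$$

### 2.2 Data-Independent Convergence

The absolute change of $\mathcal F$ depends on the scale of the data. We therefore estimate the relative change of its quadratic forms. For $u\in\mathbb R^n$, define
$$\varphi_u(\omega):=\int\Big|\sum_{i=1}^nu_i\,e^{\mathrm i\sqrt r\langle\omega,X_i\rangle}\Big|^2d\nu_f(r)\in\big[0,\,n\|u\|_2^2\big].$$
By (2), $u^{\rm T}K(A)u$ is the mean of $\varphi_u$ under $\mathcal N(0,A)$. Let $A\succ0$, let $H$ be symmetric, and put $\hat H:=A^{-1/2}HA^{-1/2}$. Since $\varphi_u$ is bounded and independent of $A$, we may differentiate the Gaussian density under the integral. This gives
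$$u^{\rm T}K(A)u=\mathbb E\,\varphi_u(A^{1/2}z),\qquad u^{\rm T}\,\mathrm D\mathcal F(A)[H]\,u=\mathbb E\big[\varphi_u(A^{1/2}z)\,Z\big],\tag{4}$$
where $Z:=\frac12(z^{\rm T}\hat Hz-\operatorname{tr}\hat H)$.

**Lemma 1.** *Let $\tau_{\mathcal F}>0$, $A\succ0$, $u\in\mathbb R^n$, and let $H$ be symmetric.*

1. *If $\|\hat H\|_{\rm op}\le\rho$ and $\|\hat H\|_2^2\le2\rho^2$, then*
$$|u^{\rm T}\,\mathrm D\mathcal F(A)[H]\,u|\le\rho\,\log(1+n/\tau_{\mathcal F})\;u^{\rm T}\mathcal F(A)u.$$
2. *If $\Lambda\ge1$ and $n\le\tau_{\mathcal F}e^\Lambda$, then*
$$u^{\rm T}\,\mathrm D\mathcal F(A)[H]\,u\le\big(\Lambda\,\lambda^+(\hat H)+2\sqrt\Lambda\,\|\hat H\|_2\big)\;u^{\rm T}\mathcal F(A)u.$$

*Proof:* Assume $H\ne0$. For $\kappa\ge0$, we have $\varphi_uZ\le\kappa\varphi_u+n\|u\|_2^2(Z-\kappa)_+$. By (4),
$$n\,\mathbb E(Z-\kappa)_+\le\tau_{\mathcal F}\kappa\quad\Longrightarrow\quad u^{\rm T}\,\mathrm D\mathcal F(A)[H]\,u\le\kappa\,u^{\rm T}\mathcal F(A)u.\tag{5}$$
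Let $h_1,\dots,h_m$ be the eigenvalues of $\hat H$, and let $\theta>0$ satisfy $\theta\lambda^+(\hat H)<1$. The inequality $x_+\le e^{\theta x-1}/\theta$ and the Gaussian integral yield
$$\mathbb E(Z-\kappa)_+\le\frac{e^{-\theta\kappa}}{e\theta}\,\mathbb Ee^{\theta Z},\qquad \log\mathbb Ee^{\theta Z}=\frac12\sum_{j=1}^m\big(-\theta h_j-\log(1-\theta h_j)\big).\tag{6}$$

1\. By homogeneity, let $\rho=1$. Put $\kappa:=\log(1+n/\tau_{\mathcal F})$. The hypothesis of (5) becomes $(e^\kappa-1)\,\mathbb E(Z-\kappa)_+\le\kappa$.

We have $\mathbb EZ=0$ and $\mathbb EZ^2=\frac12\sum_jh_j^2\le1$, so $\mathbb EZ_+\le\frac12$. For $\kappa\le1$, this suffices because $e^\kappa-1\le2\kappa$.

Let $\kappa\ge1$. Since $\sum_j|h_j|^p\le2$ for all $p\ge2$, expanding the logarithm in (6) gives $\mathbb Ee^{\theta Z}\le e^{-\theta}/(1-\theta)$ for $0<\theta<1$. Choose $\theta=\kappa/(1+\kappa)$ and use $1-e^{-\kappa}\le2\kappa/(2+\kappa)$, which is equivalent to $\tanh(\kappa/2)\le\kappa/2$. Then
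$$(e^\kappa-1)\,\mathbb E(Z-\kappa)_+\le(1-e^{-\kappa})\frac{(1+\kappa)^2}{e\kappa}\le\frac{2\kappa}e\Big(1+\frac1{\kappa(\kappa+2)}\Big)\le\frac{8\kappa}{3e}<\kappa.$$
The same argument applies to $-H$.

2\. Put $a:=\lambda^+(\hat H)$, $b:=\|\hat H\|_2$ and $\theta:=(a+b/\sqrt\Lambda)^{-1}$. For $x<1$, we have $-x-\log(1-x)\le\frac{x^2}{2(1-x_+)}$. Hence
$$\log\mathbb Ee^{\theta Z}\le\frac{\theta^2b^2}{4(1-\theta a)}=\frac{\theta b\sqrt\Lambda}4.$$
For $\kappa:=\Lambda/\theta+b\sqrt\Lambda/4=a\Lambda+\frac54b\sqrt\Lambda$, (6) gives $\mathbb E(Z-\kappa)_+\le e^{-\Lambda}/(e\theta)\le\kappa e^{-\Lambda}$. Now apply (5). $\square$

**Theorem 2.** *Let $\tau_{\mathcal F},\tau_{\mathcal G}>0$. For every $X\in\mathbb R^{m\times n}$ and all $f,g$ as in (2), the operator $\mathcal T$ is Lipschitz continuous on $(\mathbb A,\|\cdot\|_\infty)$ with constant*
$$q:=\frac{m-1}{e\,\tau_{\mathcal G}}\log\Big(1+\frac n{\tau_{\mathcal F}}\Big).$$
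*If $q<1$, then $\mathcal T$ has a unique fixed point $A$, and for every $A^0\succeq0$ Algorithm 1 satisfies $\|A^{t+1}-A\|_\infty\le q\|A^t-A\|_\infty$ for all $t\ge1$.*

*Proof:* Let $A_0,A_1\in\mathbb A$, $H:=A_1-A_0$, $h:=\|H\|_\infty$ and $A_s:=A_0+sH$. As $H$ has zero diagonal, we have $\|H\|_{\rm op}\le(m-1)h$ and $\|H\|_2^2\le m(m-1)h^2\le2(m-1)^2h^2$. By (3), part 1 of Lemma 1 applies at every $A_s$ with
$$\rho=\frac{1+\tau_{\mathcal G}}{\tau_{\mathcal G}}(m-1)h.$$
Fix $k,\ell$ and put $u:=X^k-X^\ell$. If $u=0$, the entry $\mathcal T_{k,\ell}$ is constant. Otherwise, $y(s):=u^{\rm T}\mathcal F(A_s)u/(1+\tau_{\mathcal F})$ is positive and $|y'|\le\rho\log(1+n/\tau_{\mathcal F})\,y$. From (2) and $xe^{-x}\le1/e$, we obtain
$$\Big|\frac d{ds}\,g\big(\sqrt{y(s)}\big)\Big|=\frac{|y'|}{y}\int\frac{ry}2e^{-ry/2}\,d\nu_g(r)\le\frac\rho e\log\Big(1+\frac n{\tau_{\mathcal F}}\Big).$$
Integrating over $[0,1]$ and dividing by $1+\tau_{\mathcal G}$ gives $|\mathcal T_{k,\ell}(A_1)-\mathcal T_{k,\ell}(A_0)|\le qh$. The remaining claims follow from Banach's theorem. $\square$

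For example, the reduced single-cell dataset in [1] has $m=10$ and $n=2043$. Here $\tau_{\mathcal F}=\tau_{\mathcal G}=17$ suffices for all bandwidths. Condition (1) can still be the weaker requirement when the diameter of the data is small.

**Remark 3.** The second problem of [1] asks for $B=\gamma_{\mathcal F}\mathcal F(A)$ and $A=\gamma_{\mathcal G}\mathcal G(B)$ with given $\gamma_{\mathcal F},\gamma_{\mathcal G}>0$. Dividing $A$ by $\gamma_{\mathcal G}(1+\tau_{\mathcal G})$ and $B$ by $\gamma_{\mathcal F}(1+\tau_{\mathcal F})$ turns it into the fixed point problem for $\mathcal T$, with rescaled arguments of $f$ and $g$. Hence $q<1$ implies unique solvability for all $\gamma_{\mathcal F},\gamma_{\mathcal G}>0$. Under the same substitution, Algorithm 2 of [1] becomes the damped iteration $A\mapsto(1-\alpha)A+\alpha\mathcal T(A)$, $0<\alpha\le1$. For $q<1$, it contracts $\mathbb A$ with factor $1-\alpha(1-q)$.

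## 3 Oscillations and Multiple Fixed Points

From now on, $\tau_{\mathcal F}=\tau_{\mathcal G}=\tau$ and the kernels are Gaussian,
$$f(t)=e^{-t^2/(2\sigma_{\mathcal F}^2)},\qquad g(t)=e^{-t^2/(2\sigma_{\mathcal G}^2)}.$$
For $k\ne\ell$, we then have
$$\mathcal T_{k,\ell}(A)=\frac{e^{-Q_{k,\ell}(A)}}{1+\tau},\qquad Q_{k,\ell}(A):=\frac{(X^k-X^\ell)^{\rm T}\mathcal F(A)(X^k-X^\ell)}{2\sigma_{\mathcal G}^2(1+\tau)}.\tag{7}$$
We set $Q_{k,k}:=0$.

The constant in Theorem 2 is a product of three estimates, and a counterexample must nearly attain all of them. The relevant quadratic forms must be as sensitive as Lemma 1 allows, most $Q_{k,\ell}$ must be close to one, and most entries of $A$ must move together.

### 3.1 A Sensitive Configuration on the Line

We first construct a quadratic form whose spectrum is negligible below the frequency $\sqrt{2\Lambda}$.

**Lemma 4.** *Let $\Lambda$ be sufficiently large and $J:=\lceil\Lambda^4\rceil$. There are $y_0,\dots,y_J\in\mathbb R$ and $w_0,\dots,w_J\in\mathbb R$ with $\sum_j|w_j|=1$ such that*
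$$\psi(t):=\sum_{j,j'=0}^Jw_jw_{j'}\,e^{-t(y_j-y_{j'})^2/2}$$
*satisfies $\psi(1)\ge\Lambda^{-3}e^{-\Lambda}$ and, for every $\delta\in[\frac12\Lambda^{-3},2\Lambda^{-3}]$,*
$$\frac{\psi(t)}{\psi(1)}\ge1+(\Lambda-1)\delta\ \text{ if }1+\delta\le t\le3,\qquad \frac{\psi(t)}{\psi(1)}\le1-(\Lambda-1)\delta\ \text{ if }0<t\le1-\delta.$$

*Proof:* Put $\omega_0:=\sqrt{2\Lambda}$, $\omega_1:=\omega_0+1/\omega_0$, $y_j:=j\pi/\omega_1$ and $w_j:=(-1)^j2^{-J}\binom Jj$. Then $\psi(t)$ is the mean under $\mathcal N(0,t)$ of
$$\varphi(\omega):=\Big|\sum_jw_je^{\mathrm i\omega y_j}\Big|^2=\sin^{2J}\Big(\frac{\pi\omega}{2\omega_1}\Big).$$

On $[\omega_1-J^{-1/2},\omega_1]$, the inequality $\cos^{2J}x\ge1-Jx^2$ gives $\varphi\ge\frac12$. The standard normal density is at least $e^{-\Lambda-2}/\sqrt{2\pi}$ there. This proves the bound on $\psi(1)$.

For $|\omega|\le\omega_0$, we use $\omega_0/\omega_1=1-1/(2\Lambda+1)$ and $\cos x\le e^{-x^2/2}$ on $[0,\frac\pi2]$ to get
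$$\varphi(\omega)\le\exp\Big(-\frac{J\pi^2}{4(2\Lambda+1)^2}\Big)\le e^{-\Lambda^2/2}\le e^{-\Lambda}\psi(1).$$

The ratio of the densities of $\mathcal N(0,t)$ and $\mathcal N(0,1)$ is $t^{-1/2}e^{\omega^2(1-1/t)/2}$. For $|\omega|\ge\omega_0$, it is at least $\varrho(t):=t^{-1/2}e^{\Lambda(1-1/t)}$ if $t\ge1$, and at most $\varrho(t)$ if $t\le1$. Therefore
$$\frac{\psi(t)}{\psi(1)}\ge(1-e^{-\Lambda})\varrho(t)\quad(t\ge1),\qquad \frac{\psi(t)}{\psi(1)}\le\varrho(t)+e^{-\Lambda}\quad(t\le1).$$
The claim follows since $\varrho$ increases on $(0,2\Lambda]$ and $\varrho(1\pm\delta)=1\pm(\Lambda-\frac12)\delta+O(\Lambda^{-4})$. $\square$

### 3.2 Construction of the Datasets

**Theorem 5.** *There is an absolute constant $N_0$ such that the following holds for $m\ge2$, $N=n/m\ge N_0$ and Gaussian kernels with $\sigma_{\mathcal F}=\sigma_{\mathcal G}=1$.*

1. *If $0\le\tau\le\frac{m-1}e(\log N-15\log\log N)$, there is a nonempty open set of $X\in\mathbb R^{m\times n}_{>0}$ for which Algorithm 1 with $A^0=I_m$ does not converge and $\mathcal T$ has an orbit of minimal period two.*
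2. *If $m\ge4$ and $0\le\tau\le\frac{\mu_m}e(\log N-15\log\log N)$, there is a nonempty open set of $X\in\mathbb R^{m\times n}_{>0}$ for which $\mathcal T$ has at least two fixed points.*

*Proof:* We treat both parts together. Let $d=1$ in part 1 and $d=2$ in part 2. Split $[m]$ into $d$ clusters $C_c$ whose sizes $m_c$ differ by at most one. Put
$$\bar c:=d+1-c,\qquad\kappa_c:=m_c-1,\qquad\kappa:=\sqrt{\kappa_1\kappa_d}.$$
Then $\kappa=m-1$ in part 1, $\kappa=\mu_m$ in part 2, and $\kappa_c/\kappa\in[2^{-1/2},2^{1/2}]$. The data will be chosen so that large entries of $A$ within $C_{\bar c}$ produce small entries of $\mathcal T(A)$ within $C_c$.

Let $\Lambda:=\log N-14\log\log N$. If $N_0$ is large, then Lemma 4 applies and
$$N\ge\Lambda^{14}e^\Lambda,\qquad e\tau\le(\Lambda-10)\kappa.\tag{8}$$
All constants in $O(\cdot)$ below are absolute.

*Step 1: The features.* Split each cluster into $p:=\lceil\Lambda\rceil$ possibly empty groups whose sizes differ by at most one. Let $E_c$ be the set of ordered pairs in $C_c$ that belong to different groups. Each feature shares its group with at most $\kappa_c/p$ others, so
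$$(1-1/\Lambda)\kappa_c\le|E_c|/m_c\le\kappa_c.\tag{9}$$
Let $v_c$ be the indicator vector of $C_c$ divided by $\sqrt{m_c}$. For $A\in\mathbb A$, define
$$t_c(A):=\frac{v_c^{\rm T}Av_c}{s_c},\qquad s_c:=1+\frac{m_c\kappa_c-|E_c|+|E_c|/e}{m_c(1+\tau)}.$$
The number $s_c$ is the value of $v_c^{\rm T}Av_c$ when the kernel entries equal $1$ within groups and $1/e$ on $E_c$. Since $1\le v_c^{\rm T}Av_c\le1+\kappa_c/(1+\tau)\le es_c$, we have $1/s_c\le t_c(A)\le e$.

By (8) and (9), $e(1+\tau)s_c\le e\tau+4\kappa_c\le(\Lambda-4)\kappa$. Hence
$$\Gamma_c:=\frac{|E_c|}{e\,m_c(1+\tau)s_c}\ge\frac{(1-1/\Lambda)\kappa_c}{(\Lambda-4)\kappa}>\frac{\kappa_c}{(\Lambda-2)\kappa}.\tag{10}$$

*Step 2: The samples.* Let $r:=\lfloor n/(dp(J+1))\rfloor\ge n\Lambda^{-6}$. Label $dp(J+1)r$ of the samples by tuples $(c,a,j,b)\in[d]\times[p]\times\{0,\dots,J\}\times[r]$. For a large $R$ fixed below, define the columns of $Y\in\mathbb R^{m\times n}$ by
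$$Y_{(c,a,j,b)}:=(y_j+aR)\,v_{\bar c}/\sqrt{s_{\bar c}},$$
and set the remaining columns to zero. Thus each group has its own translate of the configuration from Lemma 4, with every point repeated $r$ times.

Put $\beta:=\sqrt{(1+\tau)/\psi(1)}$. Let $u^{c,a}\in\mathbb R^n$ have the entry $\beta w_j/r$ at $(c,a,j,b)$ for all $j,b$, and zero elsewhere. Let the $k$-th row of $U\in\mathbb R^{m\times n}$ be $u^{c,a}$ if $k$ lies in group $a$ of $C_c$. Our dataset is
$$X:=Y+U.$$
We have $\|u^{c,a}\|_2^2\le\beta^2/r$ and $\|U\|_2^2\le m\beta^2/r$. Moreover, $m+\tau\le m\Lambda$, so (8) and Lemma 4 give
$$\frac{m+\tau}{r\,\psi(1)}\le\frac{\Lambda^{10}e^\Lambda}N\le\Lambda^{-4}.\tag{11}$$

*Step 3: Distances between features.* The rows of $Y$ agree within each cluster. Hence $Q_{k,\ell}=0$ within groups. For $(k,\ell)\in E_c$, we have $u:=X^k-X^\ell=u^{c,a}-u^{c,a'}$ with $a\ne a'$, and $\|u\|_2^2\le2\beta^2/r$.

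Let $A\in\mathbb A$ and $t:=t_{\bar c}(A)$, and let $K_Y(A)$ be the kernel matrix of the columns of $Y$. By construction, $(u^{c,a})^{\rm T}K_Y(A)u^{c,a}=\beta^2\psi(t)$, and likewise for $a'$. Since $t\ge1/s_{\bar c}$, the mixed term tends to zero uniformly on $\mathbb A$ as $R\to\infty$. Fix $R$ such that, for all $A$ and all these pairs,
$$\bigg|\sqrt{\frac{u^{\rm T}K_Y(A)u}{2(1+\tau)}}-\sqrt{\frac{\psi(t)}{\psi(1)}}\,\bigg|\le\Lambda^{-4}.$$

The number $\sqrt{u^{\rm T}K(A)u}$ is the norm of $\omega\mapsto\sum_iu_ie^{\mathrm i\langle\omega,X_i\rangle}$ in $L^2(\mathcal N(0,A))$. The triangle inequality, $|e^{\mathrm ix}-e^{\mathrm ix'}|\le|x-x'|$ and the Cauchy–Schwarz inequality yield
$$\Big|\sqrt{u^{\rm T}K(A)u}-\sqrt{u^{\rm T}K_Y(A)u}\Big|\le\sum_i|u_i|\sqrt{U_i^{\rm T}AU_i}\le\|u\|_2\,\|A\|_{\rm op}^{1/2}\,\|U\|_2.$$
By (3) and (11), the right-hand side divided by $\sqrt{2(1+\tau)}$ is at most $\sqrt{m(m+\tau)}/(r\psi(1))\le\Lambda^{-4}$. The term $\tau I_n$ contributes at most $\tau/(r\psi(1))\le\Lambda^{-4}$ to (7). Altogether,
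$$Q_{k,\ell}(A)=\Big(\sqrt{\psi(t)/\psi(1)}+O(\Lambda^{-4})\Big)^2+O(\Lambda^{-4}).$$

Put $\delta_c:=\Lambda^{-3}\sqrt{\kappa_c/\kappa}$. By Lemma 4, $\pm(t-1)\ge\delta_{\bar c}$ implies $\pm(Q_{k,\ell}(A)-1)\ge(\Lambda-1)\delta_{\bar c}-O(\Lambda^{-4})$. Since $(\Lambda\delta_{\bar c})^2=O(\Lambda^{-4})$, monotonicity and Taylor expansion of the exponential give
$$\pm\big(t_{\bar c}(A)-1\big)\ge\delta_{\bar c}\quad\Longrightarrow\quad\mp\big(e^{1-Q_{k,\ell}(A)}-1\big)\ge(\Lambda-2)\delta_{\bar c}\quad\text{for all }(k,\ell)\in E_c.\tag{12}$$

*Step 4: The feedback.* By (7) and the definition of $s_c$,
$$t_c(\mathcal T(A))-1=\frac{\Gamma_c}{|E_c|}\sum_{(k,\ell)\in E_c}\big(e^{1-Q_{k,\ell}(A)}-1\big).$$
Note that $\kappa_c\delta_{\bar c}/\kappa=\delta_c$. Thus (10) and (12) show, for all $A\in\mathbb A$ and $c\in[d]$, that
$$\pm\big(t_{\bar c}(A)-1\big)\ge\delta_{\bar c}\quad\Longrightarrow\quad\mp\big(t_c(\mathcal T(A))-1\big)>\delta_c.\tag{13}$$
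The hypotheses define compact subsets of $\mathbb A$, and the conclusions are strict. Hence (13) persists, with the same functionals $t_c$, for all data in a neighborhood of $X$. Adding a constant to all entries of $X$ does not change $\mathcal T$, so we may assume that this neighborhood consists of positive matrices.

*Step 5: The dynamics.* Write $A=(L+\tau I_m)/(1+\tau)$. If the block of $L$ on $C_c$ is the identity, then $t_c(A)\le1-\Gamma_c$. If it is the all-one matrix, then $t_c(A)=1+(e-1)\Gamma_c$. By (10), $\Gamma_c>1/(2\Lambda)>\delta_c$.

For $d=1$, the sets $\mathbb A_\pm:=\{A\in\mathbb A:\pm(t_1(A)-1)\ge\delta_1\}$ are disjoint, compact and convex, and $I_m\in\mathbb A_-$. By (13), $\mathcal T(\mathbb A_\pm)\subseteq\mathbb A_\mp$. The iterates of $I_m$ therefore alternate between the two sets. Brouwer's theorem for $\mathcal T\circ\mathcal T$ on $\mathbb A_-$ gives an orbit of minimal period two.

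For $d=2$, the sets
$$\mathbb A_c:=\{A\in\mathbb A:\ t_c(A)\ge1+\delta_c,\ t_{\bar c}(A)\le1-\delta_{\bar c}\},\qquad c=1,2,$$
are disjoint, compact and convex. They are nonempty, as a block diagonal $L$ with one all-one block and one identity block shows. By (13), each is mapped into itself, so each contains a fixed point. $\square$

**Remark 6.** In part 1, $\mathcal T$ exchanges two distinct points of $\mathbb A$, so it is not contractive for any distance on $\mathbb A$. In part 2, the convex sets $\mathbb A_1,\mathbb A_2$ are also invariant under the damped iteration of Remark 3. No choice of $\alpha$ removes the dependence on the initialization. By rescaling $X$, both parts hold for every common bandwidth.

## 4 Uniqueness of the Fixed Point

The example with two fixed points divides the features between two clusters and thereby loses about half of the amplification. We now show that this loss is unavoidable.

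The reason is that the vectors $u=X^k-X^\ell$ in (7) are themselves differences of coordinates of the samples. A quadratic form in such coordinates cannot grow quickly when the same coordinates are stretched. The next lemma expresses this with a dimension-free constant. Its proof splits a matrix into a nonnegative and a positive semidefinite part, a classical certificate of copositivity [4].

**Lemma 7.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^m$, let $\Pi$ be an orthogonal projection, and let $v$ be a unit vector in its range. Then $W(z):=\big\|\sum_i\Pi\xi_i\,e^{\mathrm i\langle z,\xi_i\rangle}\big\|_2^2$ satisfies*
$$\mathbb E\big[W(z)\langle v,z\rangle^2\big]\le3\,\mathbb E\,W(z).$$

*Proof:* Put $t_{i,j}:=\langle\Pi\xi_i,\Pi\xi_j\rangle$, $a_i:=\langle v,\xi_i\rangle$ and
$$G_{i,j}:=e^{-\|\Pi\xi_i\|_2^2/2}\,e^{-\|\Pi\xi_j\|_2^2/2}\,e^{-\|(I_m-\Pi)(\xi_i-\xi_j)\|_2^2/2}.$$
The matrix $G$ is positive semidefinite and has positive entries. Moreover, $e^{-\|\xi_i-\xi_j\|_2^2/2}=e^{t_{i,j}}G_{i,j}$. From $\mathbb E[\langle v,z\rangle^2e^{\mathrm i\langle z,\xi\rangle}]=(1-\langle v,\xi\rangle^2)e^{-\|\xi\|_2^2/2}$, we get
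$$3\,\mathbb EW-\mathbb E\big[W\langle v,z\rangle^2\big]=\sum_{i,j}t_{i,j}\big(2+(a_i-a_j)^2\big)e^{t_{i,j}}\,G_{i,j}.\tag{14}$$
Writing $t$ for $t_{i,j}$, one checks by expansion that
$$\begin{aligned}t\big(2+(a_i-a_j)^2\big)e^t={}&(a_i-a_j)^2\,t(e^t-1)+2t\big(e^t-1-t-\tfrac{t^2}2\big)\\&+\tfrac12t(2+a_i^2)(2+a_j^2)+\tfrac12t\,a_i^2a_j^2+t(t-a_ia_j)(2+t+a_ia_j).\end{aligned}$$
The two terms in the first line are nonnegative for every real $t$. The matrices $(t_{i,j})$ and $(t_{i,j}-a_ia_j)$ are the Gram matrices of the vectors $\Pi\xi_i$ and $(\Pi-vv^{\rm T})\xi_i$. By Schur's product theorem, each term in the second line therefore defines a positive semidefinite matrix. Hence all five terms have a nonnegative Frobenius inner product with $G$, and (14) is nonnegative. $\square$

For a partition of $[m]$ into nonempty clusters $C_c$ of sizes $m_c$, let $V$ be the space of vectors whose entries sum to zero on every cluster. Let $\Pi_V$ be the orthogonal projection onto $V$. We abbreviate
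$$\sum\nolimits^{*}x_{k,\ell}:=\sum_c\frac1{m_c}\sum_{k,\ell\in C_c}x_{k,\ell}.$$

**Lemma 8.** *Let the kernels be Gaussian, let $\frac12I_m\preceq A\preceq2I_m$, and let $S\succeq0$ have range in $V$. Then*
$$\sum\nolimits^{*}\big|\mathrm DQ_{k,\ell}(A)[S]\big|\le13\operatorname{tr}(S)\sum\nolimits^{*}Q_{k,\ell}(A).$$

*Proof:* Dividing $X$ and both bandwidths by $\sigma_{\mathcal F}$, we may assume $\sigma_{\mathcal F}=1$. By the spectral theorem, it suffices to treat $S=vv^{\rm T}$ with a unit vector $v\in V$.

Put $\xi_i:=A^{1/2}X_i$ and $\Psi(z):=\sum_iX_ie^{\mathrm i\langle z,\xi_i\rangle}\in\mathbb C^m$. Then
$$\varphi_{X^k-X^\ell}(A^{1/2}z)=|\Psi_k(z)-\Psi_\ell(z)|^2,\qquad\sum\nolimits^{*}|\Psi_k-\Psi_\ell|^2=2\|\Pi_V\Psi\|_2^2.$$
By (4) and (7), it is enough to show that
$$\mathbb E\big[\|\Pi_V\Psi\|_2^2\,|Z|\big]\le13\,\mathbb E\|\Pi_V\Psi\|_2^2,\tag{15}$$
where $Z=\frac12(\langle\hat v,z\rangle^2-\|\hat v\|_2^2)$ and $\hat v:=A^{-1/2}v$.

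Let $\Pi$ be the orthogonal projection onto $A^{-1/2}V$. For $x\in\mathbb R^m$,
$$\|\Pi A^{1/2}x\|_2=\max\{\langle w,x\rangle:\ w\in V,\ w^{\rm T}A^{-1}w\le1\}.$$
Apply this to the real and imaginary parts of $\Psi$. It shows that $W=\|\Pi A^{1/2}\Psi\|_2^2$ lies between $\frac12\|\Pi_V\Psi\|_2^2$ and $2\|\Pi_V\Psi\|_2^2$. Since $\|\hat v\|_2^2\le2$, Lemma 7 gives
$$\mathbb E\big[\|\Pi_V\Psi\|_2^2\langle\hat v,z\rangle^2\big]\le2\,\mathbb E\big[W\langle\hat v,z\rangle^2\big]\le12\,\mathbb EW\le24\,\mathbb E\|\Pi_V\Psi\|_2^2.$$
Together with $|Z|\le\frac12\langle\hat v,z\rangle^2+1$, this proves (15). $\square$

Unlike Lemma 1, this estimate contains no logarithm. On average, the logarithmic amplification of distances within clusters must therefore come from directions that are constant on every cluster. This reduces the uniqueness question to one number per cluster.

**Theorem 9.** *For every $\varepsilon\in(0,1]$, there is $N_\varepsilon$ with the following property. If $m\ge2$, $N=n/m\ge N_\varepsilon$ and*
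$$\tau\ge\frac{\mu_m+\varepsilon m}e\log N,$$
*then $\mathcal T$ has exactly one fixed point for every $X\in\mathbb R^{m\times n}$ and Gaussian kernels of arbitrary bandwidths $\sigma_{\mathcal F},\sigma_{\mathcal G}>0$.*

*Proof:* Put $\Lambda:=\log N$, $\gamma:=\Lambda/(e\tau)$ and $\eta:=\varepsilon^6/200$. Since $\mu_m\le m/2$, the assumption gives
$$\gamma m\le\frac1\varepsilon,\qquad\gamma\mu_m\le\frac1{1+2\varepsilon},\qquad\frac m\tau\le\frac e{\varepsilon\Lambda}.\tag{16}$$
We take $\Lambda$ large in terms of $\varepsilon$ only. In particular, $\Lambda\ge1$ and $\tau\ge m$. Then $n\le\tau e^\Lambda$, and by (3) every $A\in\mathbb A$ satisfies $\frac12I_m\preceq A\preceq2I_m$.

Existence was noted in Section 2.1. Suppose that $A_0\ne A_1$ are fixed points. Put $H:=A_1-A_0$, $A_s:=A_0+sH$ and $h:=\|H\|_\infty\in(0,\frac1{1+\tau}]$.

*Step 1: The averaged derivative.* Define a linear map on symmetric matrices by
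$$\mathcal J(S)_{k,\ell}:=-\frac1{1+\tau}\int_0^1e^{-Q_{k,\ell}(A_s)}\,\mathrm DQ_{k,\ell}(A_s)[S]\,ds.$$
By (7), $\mathcal J(H)=\mathcal T(A_1)-\mathcal T(A_0)=H$. Part 2 of Lemma 1 and (3) yield
$$\mathrm DQ_{k,\ell}(A_s)[S]\le(1+\tau)e\gamma\big(\lambda^+(S)+2\Lambda^{-1/2}\|S\|_2\big)\,Q_{k,\ell}(A_s).\tag{17}$$
Using $xe^{-x}\le1/e$, we conclude
$$\mathcal J(S)_{k,\ell}\ge-\gamma\big(\lambda^+(S)+2\Lambda^{-1/2}\|S\|_2\big).\tag{18}$$
Apply (17) and (18) to $S=\pm H$. With $\lambda^+(\pm H)\le\|H\|_2\le mh$ and (16), this gives
$$h\le3\gamma\|H\|_2,\qquad\Big|\frac d{ds}Q_{k,\ell}(A_s)\Big|\le\frac9\varepsilon(1+\tau)h\,Q_{k,\ell}(A_s).\tag{19}$$
In particular, $Q_{k,\ell}(A_s)$ varies by at most a factor $e^{9/\varepsilon}$ over $s\in[0,1]$.

*Step 2: Clustering the features.* Choose $T=T(\varepsilon)\ge1$ with $\frac9\varepsilon Te^{-T}\le\eta$. Join $k\ne\ell$ by an edge if $Q_{k,\ell}(A_s)\le T$ for some $s$. For nonadjacent pairs, (19) and $H=\mathcal J(H)$ give $|H_{k,\ell}|\le\eta h$.

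Call a vertex heavy if it has more than $\eta m$ neighbors. Keep only the edges with a heavy endpoint, and let the clusters $C_c$ be the connected components of the resulting graph, including singletons.

Along a shortest path in this graph, pick a heavy endpoint of the first, fifth, ninth, … edge. These vertices have mutual distance at least three, so their neighborhoods are disjoint. The path therefore has at most $4/\eta$ edges. As $\sqrt{Q_{k,\ell}(A_s)}$ satisfies the triangle inequality, we obtain for $k,\ell$ in the same cluster and all $s\in[0,1]$ that
$$Q_{k,\ell}(A_s)\le\bar Q:=(4/\eta)^2e^{9/\varepsilon}T.\tag{20}$$

In the original graph, every vertex has at most $\eta m$ neighbors outside its cluster. Hence the matrix $H'$ formed by the entries of $H$ between different clusters has absolute row sums at most $2\eta mh$. Consequently,
$$\|H'\|_{\rm op}\le2\eta mh,\qquad\|H'\|_1\le2\eta m^2h.\tag{21}$$

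*Step 3: Reduction to cluster averages.* Put
$$\theta_c:=\frac1{m_c}\sum_{k,\ell\in C_c}H_{k,\ell},\qquad\theta_\pm:=\max\big\{0,\max_c(\pm\theta_c)\big\},\qquad S:=\frac{\Pi_VH^2\Pi_V}{\eta mh}.$$
Then $S\succeq0$ has range in $V$, and $\|S\|_2\le\operatorname{tr}S\le mh/\eta$.

Write $x\in\mathbb R^m$ as $x=w+v$ with $w\in V^\perp$ and $v\in V$. Since $w$ is constant on clusters, (21) gives $\pm w^{\rm T}Hw\le(\theta_\pm+2\eta mh)\|x\|_2^2$. Furthermore,
$$|x^{\rm T}Hx-w^{\rm T}Hw|=|(2w+v)^{\rm T}Hv|\le2\|x\|_2\|Hv\|_2\le\eta mh\|x\|_2^2+x^{\rm T}Sx.$$
Thus $\lambda^+(\pm H-S)\le\theta_\pm+3\eta mh$. For large $\Lambda$, we also have
$$2\Lambda^{-1/2}\|\pm H-S\|_2\le4\Lambda^{-1/2}mh/\eta\le\eta mh.$$
Apply (18) to $\pm H-S$ and use $\mathcal J(H)=H$ and (16). This yields
$$-\gamma\theta_+-r_{k,\ell}\le H_{k,\ell}\le\gamma\theta_-+r_{k,\ell},\qquad r_{k,\ell}:=\frac{4\eta h}\varepsilon+|\mathcal J(S)_{k,\ell}|.\tag{22}$$

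Lemma 8 and (20) control the remainder on average:
$$\sum\nolimits^{*}r_{k,\ell}\le\frac{4\eta mh}\varepsilon+\frac{13}{1+\tau}\cdot\frac{mh}\eta\cdot m\bar Q\le\frac{5\eta mh}\varepsilon=:\zeta.\tag{23}$$
The second inequality holds for large $\Lambda$ by the last bound in (16), because $\eta$ and $\bar Q$ depend only on $\varepsilon$.

*Step 4: Two competing clusters.* Sum (22) over $k\ne\ell$ in $C_c$ and divide by $m_c$. By (23),
$$-\gamma(m_c-1)\theta_+-\zeta\le\theta_c\le\gamma(m_c-1)\theta_-+\zeta.$$
If one of $\theta_+,\theta_-$ vanishes, the other is therefore at most $\zeta$. Otherwise they are attained on two different clusters, of sizes $m_+$ and $m_-$, and
$$\theta_\pm\le\gamma(m_\pm-1)\theta_\mp+\zeta.$$
Since $m_++m_-\le m$, we have $(m_+-1)(m_--1)\le\mu_m^2$. Substituting one inequality into the other gives
$$\theta_\pm\le\gamma^2\mu_m^2\,\theta_\pm+(1+\gamma m)\zeta.$$
By (16), $1-\gamma^2\mu_m^2\ge2\varepsilon/3$ and $1+\gamma m\le2/\varepsilon$. Hence $\theta_\pm\le3\zeta/\varepsilon^2$ in all cases.

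Now (21), (22) and (23) imply
$$\|H\|_1\le\|H'\|_1+m^2\gamma\max\{\theta_+,\theta_-\}+m\zeta\le22\,\eta\,\varepsilon^{-4}m^2h.$$
Finally, (19), (16) and $\|H\|_2^2\le h\|H\|_1$ give
$$h^2\le9\gamma^2h\|H\|_1\le198\,\eta\,\varepsilon^{-6}h^2<h^2,$$
a contradiction. $\square$

## 5 Regularization Thresholds

Consider Gaussian kernels with $\tau_{\mathcal F}=\tau_{\mathcal G}=\tau$. Let $\tau_{\rm conv}(m,n)$ be the supremum of all $\tau\ge0$ for which there are $X\in\mathbb R^{m\times n}$ and bandwidths such that Algorithm 1 does not converge to a common limit from all $A^0\succeq0$. Let $\tau_{\rm uniq}(m,n)$ be the supremum of all $\tau\ge0$ for which some $X$ and bandwidths give more than one fixed point. We set $\sup\emptyset:=0$.

Clearly, $\tau_{\rm uniq}\le\tau_{\rm conv}$. Transposing $X$ exchanges the two half-steps, so both thresholds are symmetric in $m$ and $n$.

**Corollary 10.**

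1. *As $N=n/m\to\infty$,*
$$\tau_{\rm conv}(m,n)=\frac{m-1}e\big(\log N+O(\log\log N)\big),\qquad\tau_{\rm uniq}(m,n)=(1+o(1))\,\frac{\mu_m}e\log N,$$
*uniformly in $m\ge2$ and $m\ge4$, respectively.*
2. *There are absolute constants $c_0>0$ and $n_0$ such that, for $4\le m\le n$ and $n\ge n_0$,*
$$c_0\,m\log(1+N)\le\tau_{\rm uniq}(m,n)\le\tau_{\rm conv}(m,n)\le m\log(1+N).$$

*Proof:* 1. The lower bounds are Theorem 5. If $N$ is large and $\tau\ge\frac{m-1}e\log N$, then $\tau\ge2m$ and $1+n/\tau<N$. Thus $q<1$ in Theorem 2. The upper bound on $\tau_{\rm uniq}$ follows from Theorem 9 and $\mu_m\ge m/4$ for $m\ge4$.

2\. If $\tau\ge m\log(1+N)\ge m\log2$, then concavity gives $\log(1+n/\tau)\le\log(1+N)/\log2$. Hence $q\le1/(e\log2)<1$, which proves the upper bound.

Enlarge $N_0$ so that $\log N-15\log\log N\ge\max\{e,\frac12\log(1+N)\}$ for all $N\ge N_0$. For these $N$, the lower bound follows from Theorem 5. It remains to show that $\tau_{\rm uniq}(m,n)$ is always at least a constant multiple of $m$.

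Put $n_0:=\lceil4N_0\rceil$. By Theorem 5, some $X'\in\mathbb R^{4\times n_0}$ has two fixed points for $\tau=1$ and unit bandwidths. Let $a:=\min\{\lfloor m/4\rfloor,\lfloor n/n_0\rfloor\}\ge m/(2n_0)$, and consider
$$X:=b\,X'\otimes\mathbf 1_a\mathbf 1_a^{\rm T},\qquad b^2:=\frac{1+a}{2a^2},\qquad\tau:=a.$$
For every vector $x$ and matrix $L$ of matching size,
$$(b\,x\otimes\mathbf 1_a)^{\rm T}\,\frac{L\otimes\mathbf 1_a\mathbf 1_a^{\rm T}+aI}{1+a}\,(b\,x\otimes\mathbf 1_a)=x^{\rm T}\,\frac{L+I}2\,x.$$
Applied to both half-steps, this identity lifts the two fixed points for $X'$ to distinct fixed points for $X$.

Finally, pad $X$ with zero rows and columns to size $m\times n$. Both half-steps then depend only on the leading blocks of their arguments and act on these blocks as before. Hence both fixed points extend to the padded problem, and $\tau_{\rm uniq}(m,n)\ge a$. $\square$

## 6 Conclusions

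In the kernel model of [1], regularization of order $m\log(1+n/m)$, where $m\le n$, guarantees convergence regardless of the data and the bandwidths. For Gaussian kernels and $n/m\to\infty$, the exact leading term is $\frac{m-1}e\log\frac nm$ for convergence and, if $m\ge4$, $\frac{\mu_m}e\log\frac nm$ for uniqueness. The maximum norm already attains the first threshold asymptotically.

These are worst-case statements, and the constants $N_0$, $N_\varepsilon$ and $n_0$ produced by our proofs are very large. We do not explain the behavior in the experiments of [1], which use $\tau\le10^{-2}$. Theorem 5 shows that, for large $n/m$, any convergence theorem at such values of $\tau$ must restrict the data or the bandwidths.

It remains open whether a damped iteration converges for all data between the two thresholds. We also do not know the sharp thresholds for the Laplacian and inverse multiquadric kernels, for which Theorem 2 gives only an upper bound.

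## References

[1] J. Auffenberg, J. Bresch, O. Melnyk, G. Steidl. Unsupervised ground metric learning. arXiv:2507.13094, 2025.

[2] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*, 2017. Full version: arXiv:1804.09893.

[3] M. Cuturi, D. Avis. Ground metric learning. *Journal of Machine Learning Research* 15 (2014), 533–564.

[4] P. H. Diananda. On non-negative forms in real variables some or all of which are non-negative. *Proceedings of the Cambridge Philosophical Society* 58 (1962), 17–25.

[5] K. M. Düsterwald, S. Hromadka, M. Yamada. Fast unsupervised ground metric learning with tree-Wasserstein distance. *ICLR*, 2025.

[6] T. S. Gardner, C. R. Cantor, J. J. Collins. Construction of a genetic toggle switch in Escherichia coli. *Nature* 403 (2000), 339–342.

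[7] A. Granas, J. Dugundji. *Fixed Point Theory*. Springer, 2003.

[8] R. A. Horn, C. R. Johnson. *Matrix Analysis*. 2nd ed., Cambridge University Press, 2012.

[9] G.-J. Huizing, L. Cantini, G. Peyré. Unsupervised ground metric learning using Wasserstein singular vectors. *ICML*, PMLR 162 (2022), 9429–9443.

[10] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28 (2000), 1302–1338.

[11] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems* 20, 2007.

[12] I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics* 39 (1938), 811–841.

[13] E. P. Xing, A. Y. Ng, M. I. Jordan, S. Russell. Distance metric learning with application to clustering with side-information. *Advances in Neural Information Processing Systems* 15, 2002.

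## A Supplementary Material

A function $f:[0,\infty)\to\mathbb R$ is called radially positive definite if $(f(\|x_i-x_j\|_2))_{i,j}$ is positive semidefinite for every finite family of points in every Euclidean space.

**Theorem 11** (Schoenberg [12])**.** *A continuous function $f$ with $f(0)=1$ is radially positive definite if and only if $f(t)=\int e^{-rt^2/2}\,d\nu(r)$ for a probability measure $\nu$ on $[0,\infty)$.*

**Theorem 12** (Schur, see [8])**.** *The entrywise product of two positive semidefinite matrices is positive semidefinite.*

**Theorem 13** (Banach and Brouwer, see [7])**.** *A self-map of a nonempty complete metric space with Lipschitz constant less than one has exactly one fixed point. A continuous self-map of a nonempty compact convex subset of a Euclidean space has at least one fixed point.*
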